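\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\sign}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}

\begin{document}

\title{Lower Bounds on Interpolation by Deep Neural Networks\\ via a Single Vanishing Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider how many parameters a deep neural network needs in order to fit all binary labels on all $\delta$-separated sets of $N$ points in the unit ball. Siegel proved that $N/6$ parameters are necessary if $\delta<e^{-cN}$ and the activation function is piecewise linear, or if $\delta<e^{-cN^2}$ and it is piecewise polynomial. We give a short proof which rests only on linear algebra and the intermediate value theorem. It counts neither sign changes nor sign patterns, and it does not use Warren's theorem. The proof also shows that $\delta<e^{-cN}$ is enough for every piecewise polynomial activation function, and it gives a better constant.
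\end{abstract}

\section{Introduction}
A basic measure of the expressive power of a neural network is the amount of data that it can interpolate, or memorize. Deep networks can memorize far more labels than they have parameters, provided that the datapoints are not too close together. In this work, we give an elementary proof of a theorem of Siegel \cite{siegel}, which says that this advantage is lost once the separation is exponentially small.

We first fix notation, following \cite{siegel}. The activation function $\sigma$ is piecewise polynomial: the real line is partitioned into finitely many intervals, called pieces, on each of which $\sigma$ is a polynomial. A piece may be a single point, and $\sigma$ need not be continuous. Throughout, $s\geq 2$ is an integer such that there are at most $s$ pieces and all of these polynomials have degree less than $s$. For the ReLU, $\sigma(x)=\max(0,x)$, we can take $s=2$.

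An architecture of depth $L\geq 1$ is a vector $\W=(w_1,\dots,w_L)$ of positive integers. Setting $w_0=d$ and $w_{L+1}=1$, and letting $\sigma$ act on each coordinate, we obtain the class of networks
\begin{equation}
\Upsilon^{\W}(\R^d):=\{A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0:\ A_i:\R^{w_i}\to\R^{w_{i+1}}\text{ is affine}\}.
\end{equation}
Its weights and biases form a vector $\theta\in\R^P$, where
\begin{equation}
P=P(\W):=\sum_{i=0}^L(w_i+1)w_{i+1}\geq 4.
\end{equation}
We put $\sign(z)=1$ for $z\geq0$ and $\sign(z)=-1$ for $z<0$. A class of functions \emph{shatters} a finite set $X$ if every map $X\to\{\pm1\}$ agrees on $X$ with $\sign(f)$ for some $f$ in the class. The set $X$ is \emph{$\delta$-separated} if any two of its points are at distance at least $\delta$.

Sontag \cite{sontag} showed that $\Omega(N)$ parameters are needed to shatter all sets of $N$ points. For separated data one can do much better. Park, Lee, Yun and Shin \cite{park} constructed ReLU networks which memorize such data with $o(N)$ parameters. Vardi, Yehudai and Shamir \cite{vardi} reduced the number to $\sqrt N$, up to logarithmic factors, when $d$ is fixed and $\delta^{-1}$ is polynomial in $N$. In the other direction, Theorem 1 of \cite{siegel} states that an architecture which shatters every $\delta$-separated set of $N$ points in the unit ball satisfies
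\begin{equation}\label{siegel-bound}
P(\W)\geq N/6\quad\text{if}\quad
\delta<\begin{cases}
e^{-cN^2}&\text{and $\sigma$ is piecewise polynomial,}\\
e^{-cN}&\text{and $\sigma$ is piecewise linear,}
\end{cases}
\end{equation}
where $c$ depends only on $\sigma$.

The proof in \cite{siegel} first bounds the number of sign changes of a network. A double counting argument then shows that the class realizes many sign patterns on a fine grid, and this is compared with an upper bound supplied by Warren's theorem \cite{warren} from real algebraic geometry. More recently, Yang and Yang \cite{yang} proved lower bounds on the width and depth of ReLU networks which depend explicitly on $\delta$ and recover the linear order in \eqref{siegel-bound}. Their argument also counts sign patterns by means of Warren's theorem. (Bounds of Warren's type have other proofs, for instance by counting critical points of a perturbed polynomial as in \cite{kratsios}, and zero patterns can be counted by linear algebra alone \cite{ronyai}.)

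Our main contribution is a proof which needs none of these three steps. We show that the locations of any $2P+2$ sign changes of a network nearly satisfy one fixed polynomial equation $Q=0$, and we then ask for sign changes at a place where $Q$ has no zeros. This gives the following theorem.

\begin{theorem}\label{main-theorem}
Let $\sigma$ be a piecewise polynomial activation function and let $0<\delta\leq s^{-5N}$. If $\Upsilon^{\W}(\R^d)$ shatters every $\delta$-separated set of $N$ points in the closed unit ball, then
\begin{equation}
N\leq 4P(\W)+3.
\end{equation}
In particular, $P(\W)\geq N/6$.
\end{theorem}

Since $e^{-cN^2}\leq e^{-cN}$, this contains both cases of \eqref{siegel-bound}, with $c=5\log s$. As a consequence, the lower bound on interpolation, which is given for the ReLU in Corollary 1 of \cite{siegel}, extends to all piecewise polynomial activation functions.

\begin{corollary}
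Let $C\subset\R$ contain at least two labels and let $0<\delta\leq s^{-5N}$. Suppose that $\Upsilon^{\W}(\R^d)$ interpolates arbitrary labels from $C$ on every $\delta$-separated set of $N$ points in the closed unit ball. Then $N\leq 4P(\W)+3$.
\end{corollary}
\begin{proof}
Interpolate using two labels $y\neq y'$, and subtract $(y+y')/2$ from the output bias. This shatters each of the sets in question, so Theorem \ref{main-theorem} applies.
\end{proof}

Finally, a different choice of numbers in the same proof brings the constant arbitrarily close to the value $1/2$ which appears in Sontag's theorem.

\begin{theorem}\label{sharper-theorem}
Let $\nu\geq2$ be an integer and let $0<\delta\leq s^{-(4\nu+1)N}$. Under the shattering hypothesis of Theorem \ref{main-theorem}, we have $P(\W)+1>(1-1/\nu)\lfloor N/2\rfloor$.
\end{theorem}

Section \ref{main-section} contains the whole proof of Theorem \ref{main-theorem}. Theorem \ref{sharper-theorem} is proved in Section \ref{sharper-section}.

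\section{Proof of the Main Result}\label{main-section}
All of our datapoints will lie on the first coordinate axis, so we write $f(x)$ for $f(x,0,\dots,0)$ when $x\in\R$. We say that a real polynomial $G(u,x)$, with $u\in\R^n$ and $x\in\R$, is \emph{monic of degree $D$} if it has total degree $D\geq1$ and $G-x^D$ has degree less than $D$ in $x$.

The first lemma replaces the network by one monic polynomial. The family $\mathcal F$ in its proof is essentially the one used in \cite{siegel}, and the idea goes back at least to Goldberg and Jerrum \cite{goldberg}. Adding a pure power of a variable to remove degeneracies is a familiar device in elimination theory (see, for instance, \cite{canny}).

\begin{lemma}\label{network-lemma}
For each architecture $\W$ there is a polynomial $G(u,x)$, $u\in\R^{P+1}$, monic of degree $D\leq s^{3P}$, with the following property. Given $f\in\Upsilon^{\W}(\R^d)$ and a finite set $X\subset[0,1]$, there is a $u$ such that $G(u,\cdot)$ has a root in $[x,y]$ for all $x<y$ in $X$ with $\sign f(x)\neq\sign f(y)$.
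\end{lemma}
\begin{proof}
Let $V$ be the number of hidden neurons, so that $L+1\leq V+1<P$. Assign a piece to each hidden neuron, in one of at most $s^V$ ways, and replace $\sigma$ at that neuron by the polynomial of its piece. The $V$ inputs to the hidden neurons and the output of the network then become polynomials $g(\theta,x)$. Their total degree is at most $s$ in the first layer and grows at most $s$-fold in each further layer, so it is at most $s^{L+1}<E:=s^P$.

Let $\mathcal F$ consist of the polynomials $\pm(g-v)$, where $g$ comes from any assignment and $v$ is either $0$ or a finite endpoint of a piece. There are at most $s$ such $v$, so $|\mathcal F|\leq 2(V+1)s^{V+1}\leq s^{2P}$. We set $u=(\theta,\lambda)$ and
\begin{equation}\label{G-definition}
G(u,x):=\prod_{p\in\mathcal F}\bigl(x^E+\lambda\,p(\theta,x)\bigr).
\end{equation}
This polynomial is monic of degree $D=E|\mathcal F|\leq s^{3P}$.

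Now let $\theta$ be the parameters of $f$. Since $X$ is finite and $x^E\geq0$ on $X$, we can take $\lambda>0$ so large that each factor in \eqref{G-definition} has the same sign as its $p(\theta,x)$ at every $x\in X$. Suppose that $x<y$ lie in $X$ and that $G(u,\cdot)$ has no root in $[x,y]$. By the intermediate value theorem applied to each factor, $\sign p(\theta,x)=\sign p(\theta,y)$ for all $p\in\mathcal F$. Thus for every $g$, the numbers $g(\theta,x)$ and $g(\theta,y)$ lie in the same piece and have the same sign. It follows, layer by layer, that the network uses the same assignment of pieces at $x$ as at $y$. Hence $f(x)=g(\theta,x)$ and $f(y)=g(\theta,y)$ for the same $g$, and $\sign f(x)=\sign f(y)$.
\end{proof}

Next we eliminate the parameters $u$ by comparing dimensions. This is the usual first step of the polynomial method, as in \cite{dvir}. The version for the image of a polynomial map can be found in \cite{kumar}, for example, and we only add a division by $G$.

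\begin{lemma}\label{vanishing-lemma}
Let $G(u,x)$, $u\in\R^n$, be monic of degree $D$, and let $k,m$ be positive integers with
\begin{equation}\label{dimension-condition}
m^k>D^k(km)^n.
\end{equation}
Then there is a nonzero real polynomial $Q(t_1,\dots,t_k)$, of degree less than $m$ in each variable, which vanishes whenever $G(u,t_1)=\cdots=G(u,t_k)=0$ for some $u\in\R^n$.
\end{lemma}
\begin{proof}
Let $R_i(u,x)$ be the remainder of $x^i$ on division by $G$, obtained by repeatedly replacing $x^D$ by $x^D-G$. These replacements do not raise the total degree. So $R_i$ has total degree at most $i$ and degree less than $D$ in $x$, and $R_i(u,x)=x^i$ whenever $G(u,x)=0$. Consider the linear map $\Phi$ defined by
\begin{equation}
\Phi\bigl(t_1^{i_1}\cdots t_k^{i_k}\bigr)=R_{i_1}(u,t_1)\cdots R_{i_k}(u,t_k),\qquad 0\leq i_1,\dots,i_k<m.
\end{equation}
Its domain has dimension $m^k$. Its values have degree less than $D$ in each $t_j$ and less than $km$ in each coordinate of $u$, so its rank is at most $D^k(km)^n$. Hence $\Phi Q=0$ for some $Q\neq0$. If all of the $t_j$ are roots of $G(u,\cdot)$, then $Q(t)=(\Phi Q)(u,t)=0$.
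\end{proof}

The last lemma finds a cube on which $Q$ has no zeros. Statements of this kind are standard consequences of Markov's inequality (\cite{borwein}, Theorem 5.1.8), but Lagrange interpolation gives a direct proof.

\begin{lemma}\label{cube-lemma}
Let $Q(t_1,\dots,t_k)$ be a nonzero polynomial of degree less than $m$ in each variable. Let $\Gamma=\{0,\frac1m,\dots,\frac{m-1}m\}$ and $0<h\leq 1/(4km^2)$. Then there is an $a\in\Gamma^k$ such that $Q$ has no zero in $a+[0,h]^k$.
\end{lemma}
\begin{proof}
The polynomials $\ell_\beta(x)=\prod_{\gamma\in\Gamma\setminus\{\beta\}}(x-\gamma)$, $\beta\in\Gamma$, are a basis for the polynomials of degree less than $m$. We may therefore write
\[
Q(t)=\sum_{b\in\Gamma^k}c_b\,\ell_{b_1}(t_1)\cdots\ell_{b_k}(t_k).
\]
Choose $a$ with $|c_a|$ largest, and let $t\in a+[0,h]^k$. For $\beta\in\Gamma\setminus\{a_j\}$ we have $|t_j-\beta|\geq 1/(2m)$. So $\ell_{a_j}(t_j)\neq0$, and $|\ell_\beta(t_j)/\ell_{a_j}(t_j)|=|t_j-a_j|/|t_j-\beta|\leq 2mh$. Summing over $b\neq a$ gives
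\begin{equation}
\left|\frac{Q(t)}{c_a\,\ell_{a_1}(t_1)\cdots\ell_{a_k}(t_k)}-1\right|\leq(1+2m^2h)^k-1\leq e^{1/2}-1<1,
\end{equation}
and so $Q(t)\neq0$.
\end{proof}

As in \cite{siegel}, the dataset which cannot be fitted is built from pairs of neighboring grid points with opposite labels. Here the polynomial $Q$ tells us where to put the pairs.

\begin{proof}[Proof of Theorem \ref{main-theorem}]
Suppose that $N\geq4P+4$. Take $G$ from Lemma \ref{network-lemma} and set
\[
n=P+1,\qquad k=2n\leq N/2,\qquad m=s^{2N},\qquad h=s^{-5N}.
\]
As $k=2n$, condition \eqref{dimension-condition} reads $m>kD^2$, and this holds because $kD^2<s^{N/2}s^{6P}<s^{2N}$. Also $h\leq1/(4km^2)$, because $4k\leq2N\leq s^N$. Take $Q$ from Lemma \ref{vanishing-lemma}, and then $a$ from Lemma \ref{cube-lemma}.

The points $a_j$ and $a_j+h$, $j=1,\dots,k$, belong to the grid $\{0,h,2h,\dots,1\}$, and there are at most $2k\leq N$ of them. Extend them to a set $X$ of exactly $N$ grid points. Since $h\geq\delta$, the set $X$ is shattered, so some $f\in\Upsilon^{\W}(\R^d)$ alternates in sign along $X$. In particular, $\sign f(a_j)\neq\sign f(a_j+h)$ for every $j$. By Lemma \ref{network-lemma}, there is a single $u$ such that $G(u,\cdot)$ has a root $t_j\in[a_j,a_j+h]$ for every $j$. Then $Q(t_1,\dots,t_k)=0$, which contradicts the choice of $a$.
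\end{proof}

\section{Proof of the Sharper Lower Bound}\label{sharper-section}
For Theorem \ref{sharper-theorem} we take $k$ closer to $n$ and compensate with a larger $m$.

\begin{proof}[Proof of Theorem \ref{sharper-theorem}]
Set $n=P+1$, $k=\lfloor N/2\rfloor$, $m=s^{2\nu N}$ and $h=s^{-(4\nu+1)N}$, and suppose that $n\leq(1-1/\nu)k$. Then $P<N/2$, so $kD<s^{N/2}s^{3P}<s^{2N}$ and
\[
m^{k-n}\geq m^{k/\nu}=s^{2Nk}>(kD)^k\geq D^kk^n.
\]
This is \eqref{dimension-condition}. Moreover, $\delta\leq h=s^{-N}m^{-2}\leq1/(4km^2)$. So Lemmas \ref{vanishing-lemma} and \ref{cube-lemma} again provide $Q$ and $a$, and the last paragraph of the proof of Theorem \ref{main-theorem} gives a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{borwein}
P.~Borwein and T.~Erd\'elyi, \emph{Polynomials and polynomial inequalities}, Graduate Texts in Mathematics, vol.~161, Springer, 1995.

\bibitem{canny}
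J.~Canny, \emph{Generalised characteristic polynomials}, J. Symbolic Comput. \textbf{9} (1990), 241--250.

\bibitem{dvir}
Z.~Dvir, \emph{On the size of Kakeya sets in finite fields}, J. Amer. Math. Soc. \textbf{22} (2009), 1093--1097.

\bibitem{goldberg}
P.~W. Goldberg and M.~R. Jerrum, \emph{Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers}, Machine Learning \textbf{18} (1995), 131--148.

\bibitem{kratsios}
A.~Kratsios, S.~Brugiapaglia, B.~J. Kim, G.~Cousins, and H.~S\'aez de Oc\'ariz Borde, \emph{Algorithmic foundations of deep learning: complexity-theoretic rates and a characterization of universal approximation}, arXiv:2606.26705 (2026).

\bibitem{kumar}
M.~Kumar and B.~L. Volk, \emph{A polynomial degree bound on equations for non-rigid matrices and small linear circuits}, arXiv:2003.12938 (2020).

\bibitem{park}
S.~Park, J.~Lee, C.~Yun, and J.~Shin, \emph{Provable memorization via deep neural networks using sub-linear parameters}, Conference on Learning Theory, 2021, arXiv:2010.13363.

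\bibitem{ronyai}
L.~R\'onyai, L.~Babai, and M.~K. Ganapathy, \emph{On the number of zero-patterns of a sequence of polynomials}, J. Amer. Math. Soc. \textbf{14} (2001), 717--735.

\bibitem{siegel}
J.~W. Siegel, \emph{Sharp lower bounds on interpolation by deep ReLU neural networks at irregularly spaced data}, arXiv:2302.00834 (2023).

\bibitem{sontag}
E.~D. Sontag, \emph{Shattering all sets of $k$ points in ``general position'' requires $(k-1)/2$ parameters}, Neural Computation \textbf{9} (1997), 337--348.

\bibitem{vardi}
G.~Vardi, G.~Yehudai, and O.~Shamir, \emph{On the optimal memorization power of ReLU neural networks}, arXiv:2110.03187 (2021).

\bibitem{warren}
H.~E. Warren, \emph{Lower bounds for approximation by nonlinear manifolds}, Trans. Amer. Math. Soc. \textbf{133} (1968), 167--178.

\bibitem{yang}
X.~Yang and Y.~Yang, \emph{Memorization capacity of deep ReLU neural networks characterized by width and depth}, arXiv:2603.09589 (2026).

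\end{thebibliography}
\end{document}
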